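# The Price of Limited Communication in Mixed Traffic Flow: An Inverse-Square Law for Linearized Ring Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected and automated vehicles (CAVs) that smooth mixed traffic can observe only nearby vehicles. This paper determines, up to constant factors, how much system-level performance is lost as a result. We consider the linearized ring road with $n$ vehicles and white acceleration noise. The human drivers are heterogeneous, with parameters in a fixed compact set, and at most $m$ of them drive consecutively. If each CAV observes $r$ vehicles on either side and $r_0\le r\le n/C$, then the best achievable $\mathcal H_2$ cost exceeds the centralized optimum by $\Theta(n/r^2)$. All constants depend only on $m$, the parameter set and the cost weights. The lower bound holds for every causal policy, including nonlinear ones that use memory or signal through vehicle motion. The upper bound is attained by a static structured gain computed from one Riccati equation. The lower bound also persists when one of the two ranges is extended to half of the ring. Hence, on long rings, looking ahead that far cannot replace looking behind.

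## I. Introduction

A few connected and automated vehicles (CAVs) can dampen traffic waves among many human-driven vehicles (HDVs). This was demonstrated in the field in [2] and analyzed for identical drivers in [3], [4]. Wang, Zheng, Xu, Wang and Li [1] treated a ring road with one CAV and heterogeneous drivers. They proved stabilizability under a mild condition and identified one uncontrollable mode, the sum of all spacings. They then posed the design of the CAV as an $\mathcal H_2$ problem in which the communication range is a sparsity constraint on a static gain.

That formulation leaves open what the constraint costs. The convex restriction used in [1], [5] comes with no bound on its loss. The extension to cooperating CAVs, proposed as future work in [1], was studied in [6] with global information. It has therefore remained unclear how far CAVs must communicate, whether vehicles behind matter as much as vehicles ahead, and whether static linear feedback is an adequate class. For strings of automated vehicles, the first of these questions goes back at least to Chu [7].

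The closest earlier results fall into three groups. 1) *Locality of optimal control.* Spatial decay of optimal gains was established in [8]; see also [9], [10]. Shin et al. [11] proved for discrete-time networks that truncating the optimal gain at range $r$ causes an exponentially small loss, provided stabilizability and detectability hold uniformly in the network size. Zhang et al. [12] obtained a related bound. Such uniformity fails for vehicle strings, as Jovanović and Bamieh [13] showed. 2) *Limits of local feedback.* The works [14], [15] determine how coherence scales with network size under spatially invariant linear feedback, and [16] optimizes nearest-neighbor gains. They do not give the loss as a function of range for heterogeneous strings. 3) *Nonclassical information patterns.* Under decentralized information, nonlinear policies can beat linear ones by signaling through the plant [17]. Information-theoretic lower bounds are known for Witsenhausen's two-controller problem [18]. This difficulty is present here, since CAVs observe each other's motion.

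This paper answers the three questions for the linearized ring road with at most $m$ consecutive HDVs. The drivers need not be identical, periodically arranged or string stable. The contributions are as follows.

1. We prove a lower bound for all local policies (Theorem 1). Suppose that each CAV observes at most $r$ vehicles on one side and at most $n/2$ on the other, and that $n\ge C(1+r)$. Then the cost exceeds the centralized optimum by at least $cn/(1+r)^2$. In particular, look-ahead architectures such as connected cruise control [19] lose a fixed percentage on long rings, whatever algorithm they use.
2. We construct a stabilizing static gain of range $r$ whose excess cost is at most $Cn/r^2$, for $r_0\le r\le n$ (Theorem 2). Thus the structured problem of [1], with many CAVs, is solved to within a constant factor in the excess cost, even in competition with nonlinear dynamic policies.
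3. We deduce that, on long rings, a relative loss $\varepsilon$ needs a range of order $\varepsilon^{-1/2}$ on both sides (Corollary 2). The logarithmic range suggested by the theory of uniformly stabilizable networks is not enough.

The constants depend on $m$ and are not computed. The lower bound needs many CAVs, so it does not cover the single-CAV experiments of [1].

Section II gives the model and the problems. Section III proves the lower bound, Section IV constructs the controller, and Section V concludes. Two Riccati estimates are proved in the appendices.

## II. System Modeling and Problem Statement

### A. Modeling the Mixed Traffic System

There are $n$ vehicles on a single-lane ring, $N$ of which are CAVs. Vehicle $i$ follows vehicle $i-1$, with indices modulo $n$. Let $\tilde s_i$ and $\tilde v_i$ be its spacing and velocity errors. We use the model of [1], [6]:

$$
d\tilde s_i=(\tilde v_{i-1}-\tilde v_i)\,dt,\qquad
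d\tilde v_i=\begin{cases}(\alpha_{i1}\tilde s_i-\alpha_{i2}\tilde v_i+\alpha_{i3}\tilde v_{i-1})\,dt+dW_i,& i\text{ an HDV},\\ u_i\,dt+dW_i,& i\text{ a CAV}.\end{cases}\tag{1}
$$

The $W_i$ are independent standard Brownian motions. The system starts at equilibrium, so $\sum_i\tilde s_i=0$ at all times. The cost of a policy $\pi$ is

$$
J(\pi)=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\Big(\sum_i(\gamma_s^2\tilde s_i^2+\gamma_v^2\tilde v_i^2)+\gamma_u^2|u|^2\Big)dt ,
$$

with positive weights. We rescale so that $\gamma_u=1$. For a stabilizing static gain, $J$ is the squared $\mathcal H_2$ norm used in [1].

**Assumption 1.** At most $m$ HDVs drive consecutively, and all $\alpha_{ij}$ lie in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$.

Thus $N\le n\le(m+1)N$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $m,\underline\alpha,\overline\alpha$ and the weights. They may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|f\|_2^2=\int_0^\infty\|f(t)\|_F^2dt$.

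### B. Problem Statement

**Definition 1 (Local policy).** A policy has *ranges* $(r_f,r_b)$ if the input of each CAV $i$ at time $t$ is a Borel function of $t$, of a common random seed, and of the paths of $(\tilde s_j,\tilde v_j)$ on $[0,t]$ for $i-r_f\le j\le i+r_b$. The seed is independent of $W$. We require a weak solution of the closed loop with $\mathbb E\int_0^\tau|u|^2dt<\infty$ for all $\tau$.

As in [1], CAVs receive vehicle states. Relaying states over several hops amounts to a larger range. Let $J_*$ be the optimal cost with global information.

**Problem 1 (Performance limit).** Bound $J(\pi)-J_*$ from below over all policies with given ranges.

**Problem 2 (Structured synthesis).** Find a static gain with given ranges that attains this bound.

### C. Platoon Coordinates

Platoon $k\in\mathbb Z_N$ consists of the $k$th CAV and the HDVs between it and the next CAV behind. Let $q_k$ and $v_k$ be the position and velocity errors of this CAV. Let $\xi_k$ collect $v_k$ and the errors $(\tilde s_j,\tilde v_j)$ of its HDVs. With $x=(q,\xi)$, system (1) becomes

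$$dx=(Ax+Bu)\,dt+H\,dW,$$

where $A,B,H$ are block diagonal over platoons. Also $B=HU$, where $U^{\mathsf T}U=I$ and $U$ selects the CAV noise channels.

The platoons interact only through the cost. The CAV spacing errors are $Gx$, where

$$(Gx)_k=(Dq)_k-\sum_{\text{HDVs }j\text{ of platoon }k-1}\tilde s_j,\qquad (Dq)_k=q_{k-1}-q_k .$$

The state cost is $x^{\mathsf T}Qx$, where $Q$ is $\gamma_s^2G^{\mathsf T}G$ plus a block-diagonal matrix, and

$$x^{\mathsf T}Qx\asymp|Dq|^2+|\xi|^2.\tag{2}$$

A vector $f\in\mathbb R^N$ is called a *profile*. The state $\iota f=(f,0)$ displaces each platoon rigidly. The state $Ef$ has $q=0$, gives velocity error $f_k$ to all vehicles of platoon $k$, and gives its HDVs the spacing errors $(\alpha_{j2}-\alpha_{j3})f_k/\alpha_{j1}$. Then

$$A\iota=0,\qquad AE=\iota,\qquad\|E\|\lesssim1 .$$

The physical state is $x$ modulo $\iota\mathbf 1$, and *stabilizing* refers to this quotient.

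Let $K_0x=q+v$. The blocks of $A-BK_0$ are Hurwitz and range over compact sets, so

$$\|e^{(A-BK_0)t}\|\lesssim e^{-ct}.\tag{3}$$

On the quotient, the system is therefore stabilizable and $Q$ is positive definite. Hence there is a unique $P_*\succeq0$ with $P_*\iota\mathbf 1=0$ and

$$A^{\mathsf T}P_*+P_*A-P_*BB^{\mathsf T}P_*+Q=0.\tag{4}$$

The centralized optimum is $u=-K_*x$, with $K_*=B^{\mathsf T}P_*$ and $J_*=\operatorname{Tr}(H^{\mathsf T}P_*H)$. By (3), $\|P_*\|\lesssim1$. A unit velocity impulse at a CAV costs at least $\min\int(\gamma_v^2v^2+\dot v^2)=\gamma_v$. Thus $J_*\asymp n$.

## III. Locality Analysis

This section first studies an auxiliary problem with a length scale $\ell$. We use it to show that $K_*$ depends on distant vehicles at every scale, and then turn this dependence into a lower bound.

### A. An Auxiliary Riccati Equation

Let $\ell\ge1$ be an integer and $\mu=1/\ell$. If $N\ge6\ell$, divide $\mathbb Z_N$ into $2N_\ell$ consecutive arcs with lengths in $[\ell,2\ell]$, and call every second arc a *plateau*. The trapezoid $\varphi_a$ equals one on plateau $a$, vanishes on the other plateaus, and is linear in between. Let $\Phi$ have columns $\varphi_a$, and let $(\Psi q)_a$ be the average of $q$ over plateau $a$. Then

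$$\Psi\Phi=I,\qquad\Phi\mathbf 1=\mathbf 1,\qquad\|\Phi\|\lesssim\ell^{1/2},\qquad\|\Psi\|\lesssim\ell^{-1/2}.$$

So $\Pi=\Phi\Psi$ is a projection of rank $N_\ell\le N/\ell$. In this subsection we also allow $\Pi=0$, with any $\ell$. Define

$$Zx=v+\mu q,\qquad A_\Pi=A-\iota\Pi Z,\qquad Q_\mu=Q+\mu^2\iota\iota^{\mathsf T},\qquad|x|_\mu^2=x^{\mathsf T}Q_\mu x .$$

If $(x,u)$ is a noise-free trajectory of $(A,B)$, then $(x-\iota\Pi q,\,u)$ is a trajectory of $(A_\Pi,B)$. Consider

$$A_\Pi^{\mathsf T}P+PA_\Pi-PBB^{\mathsf T}P+Q_\mu=0,\tag{5}$$

and put $K=B^{\mathsf T}P$, $A_c=A_\Pi-BK$, $R(s)=(sI-A_c)^{-1}$ and $T(t)=e^{A_ct}$.

**Lemma 1 (Uniform regularity).** Equation (5) has a stabilizing solution $P\succ0$. For $\operatorname{Re}s\ge0$ and $t>0$:

- (a) $|Px|\lesssim|x|_\mu\lesssim|x|$.
- (b) $\|Q_\mu^{1/2}R(s)\|\lesssim1$.
- (c) $\|T(t)\|+t\|Q_\mu^{1/2}T(t)\|\lesssim e^{-c\mu t}$.
- (d) If $N\ge\ell$, then $\|T(t)\|_F^2\lesssim Nt^{-1}e^{-c\mu t}$.

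A real profile $\chi$ acts on states and inputs by multiplying the components of platoon $k$ by $\chi_k$. Write $\delta X=\chi X-X\chi$.

**Lemma 2 (Commutator bounds).** Suppose $|\chi_k-\chi_{k-1}|\le\vartheta$ for all $k$. Then:

- (a) $|(\delta P)x|\lesssim\vartheta\ell\,|x|_\mu$.
- (b) If $N\ge\ell$, then $\|(\delta^2P)T(\cdot)\|_2\lesssim\vartheta^2\ell\sqrt N$.

The proofs are in Appendices A and B. Lemma 1(a) is a discrete analogue of the Rellich estimates for elliptic boundary problems [20].

### B. Long-Range Dependence of the Centralized Controller

For profiles, write $\mathcal E(f,h)=(\iota f)^{\mathsf T}P_*\iota h$ and $\mathcal E(f)=\mathcal E(f,f)$.

**Lemma 3 (Centralized value function).**

- (a) $|P_*x|\lesssim(x^{\mathsf T}Qx)^{1/2}$. In particular, $\mathcal E(f)\lesssim|f|\,|Df|$.
- (b) If $x,y$ are supported on sets of platoons at distance at least $d\ge1$, then $|x^{\mathsf T}P_*y|\lesssim d^{-1/2}|x||y|$.
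- (c) $\mathcal E(f)\gtrsim\sum_{d\ge1}d^{-2}\sum_k(f_{k+d}-f_k)^2$.

*Proof.* Let $P_\ell$ solve (5) with $\Pi=0$. Use the optimal trajectory for $2\ell$ as a competitor for $\ell$. By Lemma 1(c), this gives $0\preceq P_\ell-P_{2\ell}\preceq C\ell^{-1}I$. Hence $P_{2^j\ell}$ converges as $j\to\infty$. The limit solves (4), and it annihilates $\iota\mathbf 1$ by Lemma 1(a). It therefore equals $P_*$, and $\|P_\ell-P_*\|\lesssim1/\ell$. Passing to the limit in Lemma 1(a) proves (a).

For (b), take $\chi=1$ on the support of $x$ and $\chi=0$ on that of $y$, with $\vartheta=1/d$. Then $x^{\mathsf T}P_\ell y=x^{\mathsf T}(\delta P_\ell)y$. By Lemma 2(a), $|x^{\mathsf T}P_*y|\lesssim(\ell/d+1/\ell)|x||y|$. Choose $\ell=\lceil\sqrt d\rceil$.

For (c), let $|D|=(D^{\mathsf T}D)^{1/2}$. Along the optimal trajectory from $\iota f$,

$$-\tfrac{d}{dt}\,q^{\mathsf T}|D|q\le|Dq|^2+|v|^2\lesssim x^{\mathsf T}Qx .$$

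Integration gives $f^{\mathsf T}|D|f\lesssim\mathcal E(f)$. The symbol of $|D|$ is

$$2|\sin(\theta/2)|=\frac8\pi\sum_{d\ge1}\frac{1-\cos d\theta}{4d^2-1},$$

which yields (c). ∎

**Lemma 4 (A distant displacement that matters).** There are integer constants $\kappa,\rho_0\ge2$ with the following property. Let $\rho\ge\rho_0$ be an integer and $N\ge2\kappa\rho$. Every arc of $\kappa\rho$ platoons contains a subarc $I$ and the support of a profile $h$, both at distance at least $\rho$ from its ends, such that

$$|h|\lesssim\rho^{1/2},\qquad|Dh|\lesssim\rho^{-1/2},\qquad|\mathbf 1_IK_*\iota h|\gtrsim\rho^{-1/2},$$

and $h$ is supported at least $2\rho$ platoons behind $I$. The same holds with "ahead of" in place of "behind".

*Proof.* Center the arc at $0$. Let $t_{a,b}$ be the profile that equals one for $|k|\le a$, vanishes for $|k|\ge a+b$, and is linear in between. For an integer $M\ge4$, take $\kappa=4M+16$ and

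$$f_0=t_{M\rho,\rho},\qquad f_1=t_{(M+4)\rho,\rho},\qquad f_2=t_{(M+5)\rho,M\rho}.$$

By Lemma 3(a), $\mathcal E(f_2)+\mathcal E(f_1-f_0)\lesssim1$, uniformly in $M$. For $2\rho\le d\le M\rho$, at least $d/2$ sites $k$ have $f_{0,k}=1$ and $f_{0,k+d}=0$. So Lemma 3(c) gives $\mathcal E(f_0)\gtrsim\log(M/2)$. By Cauchy–Schwarz,

$$\mathcal E(f_0,f_2-f_1)\le-\mathcal E(f_0)+C\sqrt{\mathcal E(f_0)}\le-2$$

once $M$ is a large constant, which we now fix.

The profile $f_2-f_1$ is a sum of two bumps, one on each side of $f_0$. One of them pairs with $f_0$ to at most $-1$. We thus have two profiles, supported on arcs at distance at least $3\rho$, whose pairing has modulus at least one. Call the front one $f$ and the rear one $h$. For the second claim, exchange the names. Both profiles satisfy the first two bounds in the statement.

Apply (4) to the pair $\iota h$, $Ef$. Since $A\iota=0$, $AE=\iota$, and $Q$ couples only adjacent platoons,

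$$\mathcal E(h,f)=\langle K_*\iota h,\,K_*Ef\rangle .$$

Let $I$ be the $\rho$-neighborhood of the support of $f$. Lemma 3 gives

$$|K_*Ef|\lesssim\rho^{1/2},\qquad|\mathbf 1_{I^c}K_*Ef|\lesssim1,\qquad|K_*\iota h|\lesssim\rho^{-1/2}.$$

Therefore $1\lesssim\rho^{1/2}|\mathbf 1_IK_*\iota h|+\rho^{-1/2}$. The claim follows for $\rho_0$ large. ∎

**Remark 1.** In spacing and velocity coordinates, $\iota h$ has norm $|Dh|\lesssim\rho^{-1/2}$. So Lemma 4 exhibits a block of $K_*$ with norm at least $c$ that lies arbitrarily far from the diagonal on long rings. In particular, the optimal gains obey no summable decay bound uniformly in $n$. The cause is the conservation law behind the uncontrollable mode of [1]. The total spacing of an arc changes only through the velocities at its two ends, so long waves are nearly uncontrollable.

### C. A Lower Bound for All Local Policies

We use a known inequality, which combines Föllmer's entropy bound with the Gibbs variational principle; see [21], [22].

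**Lemma 5 (Entropy inequality).** Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)_{0\le t\le\tau}$, and let $\mathcal D$ be $\mathcal F_0$-measurable. Let $b$ be progressively measurable with $\mathbb E\int_0^\tau|b|^2dt<\infty$. For every nonnegative measurable $F$,

$$\mathbb E\,F\Big(\mathcal D,\,W+\int_0^\cdot b\,dt\Big)+\frac12\,\mathbb E\int_0^\tau|b|^2dt\ \ge\ -\log\mathbb E\,e^{-F(\mathcal D,W)}.$$

**Theorem 1 (Performance limit).** Let Assumption 1 hold, and put $r=\min(r_f,r_b)\ge0$. There are constants $c,C$ such that, if $\max(r_f,r_b)\le n/2$ and $n\ge C(1+r)$, every policy with ranges $(r_f,r_b)$ satisfies

$$J(\pi)-J_*\ \ge\ \frac{c\,n}{(1+r)^2}.$$

*Proof.* We treat $r=r_b$. In the other case, use the second claim of Lemma 4 and reverse the numbering of the cells below.

Put $e=u+K_*x$. By Itô's formula and (4),

$$\mathbb E\int_0^\tau(x^{\mathsf T}Qx+|u|^2)\,dt+\mathbb E\,x(\tau)^{\mathsf T}P_*x(\tau)=\tau J_*+\mathbb E\int_0^\tau|e|^2dt .$$

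We may assume $J(\pi)<\infty$. For fixed $n$, $P_*$ is bounded by a multiple of $Q$, so the terminal term is bounded along some sequence $\tau\to\infty$. With $\rho=\max(r+1,\rho_0)$, it therefore suffices to prove

$$\mathbb E\int_{t_0}^{t_0+2\rho}|e|^2dt\gtrsim n/\rho\qquad\text{for every }t_0\ge0.\tag{6}$$

Shift time so that $t_0=0$. Let $\mathcal D$ consist of the seed and the state history up to this time. In the rest of the proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2[0,2\rho]$.

*Step 1: Hidden trajectories.* Choose $N_c\gtrsim n/\rho$ disjoint arcs of $\kappa\rho$ platoons, called cells, inside a stretch of at most $n/4$ vehicles. Number them from front to back. Lemma 4 gives $I_a$ and $h_a$ in cell $a$. Put $\theta(t)=\min(t/\rho,1)$ and define

$$\dot y_a=Ay_a+B\nu_a,\qquad\nu_a=-K_0(y_a-\theta\iota h_a),\qquad y_a(0)=0,\qquad e_a=\nu_a+K_*y_a .$$

Both $y_a$ and $\nu_a$ vanish outside the support of $h_a$. Consequently:

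$$\text{no CAV in }I_a\text{ observes a state changed by }y_b\text{ when }b\ge a.\tag{7}$$

Indeed, the changed states are more than $r_b$ vehicles behind such a CAV, and more than $n/2$ vehicles ahead of it around the ring.

The error $d_a=y_a-\theta\iota h_a$ solves $\dot d_a=(A-BK_0)d_a-\dot\theta\,\iota h_a$. By (3),

$$|d_a(t)|\lesssim\rho^{-1/2}e^{-c\max(t-\rho,0)}.$$

Applying Lemma 4 on $[3\rho/2,2\rho]$, and enlarging $\rho_0$ if needed, we get

$$\|\mathbf 1_{I_a}e_a\|_2=\|\mathbf 1_{I_a}K_*y_a\|_2\gtrsim1.\tag{8}$$

The Gram matrix $\Gamma_{ab}=\langle e_a,e_b\rangle$ satisfies

$$cI\preceq\Gamma\preceq CI.\tag{9}$$

For the upper bound, Lemma 3(a) and the disjoint supports give $|\sum_a\beta_ae_a(t)|\lesssim|\beta|\rho^{-1/2}$ for every vector $\beta$. For the lower bound, put $y=\sum_a\beta_ay_a$. Equation (4) and $y(0)=0$ give

$$\Big\|\sum_a\beta_ae_a\Big\|_2^2\ge\int y^{\mathsf T}Qy\,dt=\sum_a\beta_a^2\int y_a^{\mathsf T}Qy_a\,dt .$$

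The last sum is $\gtrsim|\beta|^2$ by Lemma 3(a) and (8).

*Step 2: Test statistics.* For a continuous path $w$, let $x[w]$ solve $dx=(A-BK_*)x\,dt+H\,dw$ from the state recorded in $\mathcal D$. The actual trajectory is $x[\widetilde W]$, where $\widetilde W=W+\int_0^\cdot Ue\,dt$. Adding $w_b=\int_0^\cdot Ue_b\,dt$ to $w$ adds $y_b$ to $x[w]$.

The functions $\psi_a=\mathbf 1_{I_a}e_a/\|\mathbf 1_{I_a}e_a\|_2$ are orthonormal. Define

$$X_a(w)=\langle\psi_a,\pi(x[w])\rangle+\langle\psi_a,K_*x[w]\rangle ,$$

where $\pi(x[w])$ is the input that the policy prescribes along this path. The first term is set to zero if its integral does not converge absolutely. By (7), this term is unchanged by adding multiples of $w_b$ with $b\ge a$. Bessel's inequality gives

$$\sum_aX_a(\widetilde W)^2\le\|e\|_2^2.\tag{10}$$

Let $\Theta_{ab}=\langle\psi_a,K_*y_b\rangle=\langle\psi_a,e_b\rangle$, and let $O$ be the off-diagonal part of $\Theta$. By (8) and (9),

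$$\Theta_{aa}\gtrsim1,\qquad\|O\|\lesssim1,\qquad\|O\|_F^2\lesssim N_c .$$

*Step 3: A Gaussian estimate.* Fix $\mathcal D$ and a subset $\mathcal A$ of cells. A subscript $\mathcal A$ denotes the corresponding principal submatrix. Under Wiener measure we can write

$$w=w^\perp+\sum_{b\in\mathcal A}\beta_bw_b ,$$

where $\beta$ is centered Gaussian with covariance $\Gamma_{\mathcal A}^{-1}$ and is independent of $w^\perp$. For $a\in\mathcal A$,

$$X_a=Y_a+(O_{\mathcal A}\beta)_a,\qquad Y_a=\Theta_{aa}\beta_a+\text{a function of }\big(w^\perp,(\beta_b)_{b<a}\big).$$

Given $w^\perp$ and $(\beta_b)_{b<a}$, the variable $Y_a$ is Gaussian, with variance $\gtrsim1$ by (9). Any Gaussian $Y$ of variance $\sigma^2$ satisfies $\mathbb Ee^{-\lambda Y^2}\le(1+2\lambda\sigma^2)^{-1/2}$, whatever its mean. Fix a small constant $\lambda>0$. Successive conditioning and the Gaussian determinant formula give

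$$\mathbb E\,e^{-\lambda\sum_{\mathcal A}Y_a^2}\le e^{-c|\mathcal A|},\qquad\mathbb E\,e^{2\lambda|O_{\mathcal A}\beta|^2}\le e^{C\|O_{\mathcal A}\|_F^2}.$$

Since $X_a^2\ge Y_a^2/2-(O_{\mathcal A}\beta)_a^2$, Cauchy–Schwarz yields

$$-\log\mathbb E\,e^{-\lambda\sum_{\mathcal A}X_a^2}\ge c|\mathcal A|-C\|O_{\mathcal A}\|_F^2 .\tag{11}$$

Include each cell in $\mathcal A$ independently with probability $p$. The mean of the right side of (11) is at least $(cp-Cp^2)N_c$. Taking $p$ to be a small constant, we find a deterministic $\mathcal A$ for which the right side is $\gtrsim N_c$, for every value of $\mathcal D$.

*Step 4: Conclusion.* Apply Lemma 5 with $b=Ue$ and $F=\lambda\sum_{\mathcal A}X_a^2$. By (10) and (11), $(\lambda+\frac12)\,\mathbb E\|e\|_2^2\gtrsim N_c$. This is (6). ∎

**Remark 2.** The proof uses the noise on the CAV accelerations. Because of this noise, any departure from $-K_*x$ that carries information to another CAV also costs a proportional amount of performance. This is why signaling cannot change the order of the loss.

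## IV. Structured Controller Synthesis

By Remark 1, a truncation of $K_*$ is not a small perturbation in operator norm. We therefore control long and short waves separately. The splitting into a coarse space and the kernel of a local averaging operator follows an idea from numerical homogenization [23]. The truncation is the IMS localization used for Schrödinger operators [24].

### A. A Two-Level Static Controller

Let $\ell$ and $\rho\ge\ell$ be integers with $N\ge6\rho$.

**Step 1.** Form $\Phi,\Psi$ and $\Pi=\Phi\Psi$ at scale $\ell$, and solve (5) for $P$.

**Step 2.** Form the trapezoids $\varphi'_a$ at scale $\rho$ and put $\chi_a=\sin(\pi\varphi'_a/2)$, so that $\sum_a\chi_a^2=1$. Set

$$K^\flat=B^{\mathsf T}\sum_a\chi_aP\chi_a .$$

**Step 3.** Let $L$ be the graph Laplacian of the cycle of $N_\ell$ plateaus. Apply

$$\zeta=\Psi q,\qquad V=-\mu\Phi L\zeta,\qquad\eta=x-\iota\Phi\zeta-EV,\qquad u=-K^\flat\eta.\tag{12}$$

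Here $\zeta$ holds local average positions, and $V$ is a slow velocity command that equalizes them. The gain $K^\flat$ regulates the remainder $\eta$.

The input of CAV $k$ in (12) depends only on platoons within distance $C\rho$. It is unchanged when a constant is added to $q$. Hence it depends on $q$ only through differences $q_{j-1}-q_j$ in that window, and these are sums of spacing errors. So (12) is a static gain on $(\tilde s,\tilde v)$ with range at most $C\rho$ vehicles. It needs no absolute positions.

### B. Stability and Performance

**Theorem 2 (Achievability).** Let Assumption 1 hold. There are constants $r_0,C$ such that, for $r_0\le r\le n$, controller (12) with suitable $\ell\asymp\rho\asymp r$ has ranges $(r,r)$, is stabilizing, and has cost $J$ satisfying

$$J-J_*\ \le\ \frac{C\,n}{r^2}.$$

*Proof.* We fix the ratio $\rho/\ell$ as a large constant in Step 2 below. We then take $\ell=\lfloor r/C_1\rfloor$, with $C_1$ so large that $N\ge6\rho$ and the range is at most $r$. Finally we take $r_0$ large.

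*Step 1: Truncation error.* Let $\Delta=K-K^\flat$. Put $\chi=\sum_a\epsilon_a\chi_a$ with independent uniform signs $\epsilon_a$. Then $|\chi_k|\le2$, $\vartheta\lesssim1/\rho$, and

$$P-\sum_a\chi_aP\chi_a=\mathbb E[\chi\,\delta P]=\tfrac12\,\mathbb E[\delta^2P].$$

With $\eta_0(t)=T(t)H$, Lemma 2 gives

$$|\Delta x|\lesssim(\ell/\rho)\,|x|_\mu,\qquad\|\Delta\eta_0\|_2\lesssim\mu\sqrt N.\tag{13}$$

*Step 2: Stability.* Let $\eta_q$ and $\eta_v$ be the CAV position and velocity components of $\eta$. Then $\Pi\eta_q=0$ and $v=\eta_v+V$. Using $A\iota=0$ and $AE=\iota$, the noise-free closed loop becomes

$$\dot\eta=A_c\eta+B\Delta\eta-E\dot V,\qquad\dot\zeta=-\mu L\zeta+\Psi\eta_v.\tag{14}$$

The transfer matrix from $\eta_v$ to $V$ is $-\Phi\,\mu L(s+\mu L)^{-1}\Psi$, where the middle factor is zero on constants. Since $0\preceq L\preceq4I$, the transfer matrix from $\eta_v$ to $\dot V$ has norm $\lesssim\mu$ on $\operatorname{Re}s\ge0$.

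By Lemma 1(b) and (13), the feedback loop in (14) has gain at most $C(\ell/\rho+\mu)$ in the norm $|\cdot|_\mu$. Choose $\rho/\ell$ and $r_0$ so that this is at most $1/2$. An eigenvector with $\operatorname{Re}s\ge0$ must then have $\eta=0$ and $L\zeta=0$. It is thus a multiple of $\iota\mathbf 1$, which proves stability.

*Step 3: Comparison with the auxiliary optimum.* Consider the matrix-valued impulse response $x(0)=H$. It has $\eta(0)=H$ and $\zeta(0)=0$. Its output $z=(Q^{1/2}x,u)$ satisfies $J=\|z\|_2^2$.

The small-gain estimate of Step 2 gives $\|Q_\mu^{1/2}\hat\eta(i\omega)\|\lesssim1$ for the Laplace transform $\hat\eta$. Also $\|Q_\mu^{1/2}\eta_0\|_2^2\le\operatorname{Tr}(H^{\mathsf T}PH)\lesssim N$. Applying the same estimate to $\eta-\eta_0$ gives

$$\|Q_\mu^{1/2}(\eta-\eta_0)\|_2\lesssim\|\Delta\eta_0\|_2+\mu\|Q_\mu^{1/2}\eta_0\|_2\lesssim\mu\sqrt N .$$

Next, $|D\Phi\zeta|^2\lesssim\mu\,\zeta^{\mathsf T}L\zeta$. Parseval's identity and the bound on $\hat\eta$ give, with the sum over the nonzero eigenvalues $\lambda$ of $L$,

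$$\|V\|_2^2+\|D\Phi\zeta\|_2^2\lesssim\sum_\lambda\int_{\mathbb R}\frac{\mu^2\lambda^2+\mu^2\lambda}{\omega^2+\mu^2\lambda^2}\,d\omega\lesssim\mu N_\ell\le\mu^2N .$$

Put $z_0=(Q^{1/2}\eta_0,-K\eta_0)$. We have $x=\eta+\iota\Phi\zeta+EV$ and $u+K\eta_0=\Delta\eta_0-K^\flat(\eta-\eta_0)$. The preceding bounds therefore show that

$$\|z-z_0\|_2\lesssim\mu\sqrt N.\tag{15}$$

*Step 4: Comparison with the centralized optimum.* Let $(x_*,u_*)$ be the centralized impulse response, with output $z_*$. Put $y=x-x_*$ and $\nu=u-u_*$. This is a trajectory of $(A,B)$ starting from zero. Its position part $y_q$ is bounded, and $y_v=\dot y_q$ decays exponentially. Inner products below are trace inner products, integrated over $[0,\infty)$.

Differentiating $x_*^{\mathsf T}P_*y$ and using (4) gives $\langle z_*,z-z_*\rangle=0$. Hence

$$J-J_*=\|z-z_*\|_2^2=\langle z-z_0,z-z_*\rangle+\langle z_0,z-z_*\rangle.\tag{16}$$

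Likewise, $y-\iota\Pi y_q$ is a trajectory of $(A_\Pi,B)$ from zero with input $\nu$. Equation (5) gives

$$\langle\eta_0,Q_\mu(y-\iota\Pi y_q)\rangle-\langle K\eta_0,\nu\rangle=0 .$$

Put $Y=Q\iota\Pi-\mu^2\iota(I-\Pi)$. Rearranging and integrating by parts,

$$\langle z_0,z-z_*\rangle=\langle\eta_0,Yy_q\rangle=-\langle Y^{\mathsf T}A_c^{-1}\eta_0,\;y_v\rangle .$$

We have $\|Q^{1/2}\iota\Pi\|_F\lesssim\mu\sqrt{N_\ell}$. By Lemma 1, $\|Q^{1/2}A_c^{-1}\|\lesssim1$ and

$$\|A_c^{-1}\|_F\le\int_0^\infty\|T(t)\|_F\,dt\lesssim\sqrt{N\ell}.$$

Thus $\|Y^{\mathsf T}A_c^{-1}\|_F\lesssim\mu^{3/2}\sqrt N$, and Lemma 1(c) gives $\|Y^{\mathsf T}A_c^{-1}\eta_0\|_2\lesssim\mu\sqrt N$. Also $\|y_v\|_2\lesssim\|z-z_*\|_2$.

Together with (15), this bounds both terms of (16) by $C\mu\sqrt N\,\|z-z_*\|_2$. Hence $J-J_*\lesssim\mu^2N\lesssim n/r^2$. ∎

### C. Required Communication Range

Let $J_r^{\rm all}$ be the infimum of the cost over all policies with ranges $(r,r)$. Let $J_r^{\rm static}$ be the infimum over stabilizing static gains with these ranges. Theorems 1 and 2, together with $J_*\asymp n$, give the following two results.

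**Corollary 1 (Inverse-square law).** Under Assumption 1, for $r_0\le r\le n/C$,

$$\frac{c}{r^2}\ \le\ \frac{J_r^{\rm all}-J_*}{J_*}\ \le\ \frac{J_r^{\rm static}-J_*}{J_*}\ \le\ \frac{C}{r^2}.$$

**Corollary 2 (Required range).** Let Assumption 1 hold, $0<\varepsilon\le c$ and $n\ge C\varepsilon^{-1/2}$.

1. A static gain with both ranges $O(\varepsilon^{-1/2})$ achieves $J\le(1+\varepsilon)J_*$.
2. Every policy with ranges at most $n/2$ that achieves $J\le(1+\varepsilon)J_*$ has $\min(r_f,r_b)\gtrsim\varepsilon^{-1/2}$.

**Remark 3.** A distinctive feature of [1] is that the CAV uses information from vehicles behind it. Theorem 1 shows that this information is necessary. If $r_b=0$, $r_f\le n/2$ and $n\ge C$, then every policy has $J\ge(1+c)J_*$.

## V. Conclusion

For the linearized ring road with a bounded number of consecutive heterogeneous HDVs, a communication range $r$ costs a fraction $\Theta(r^{-2})$ of the optimal performance whenever $r_0\le r\le n/C$. A static structured gain attains this order. Memory, nonlinear policies and signaling through motion improve at most the constant, and information is needed from both directions.

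The dependence of the constants on $m$ is left open, as are random CAV placements with unbounded runs of HDVs. It would also be useful to know how the law changes under communication delays and nonlinear car-following dynamics.

## Appendix A: Proof of Lemma 1

By (2) and the form of $\Pi$,

$$|A_\Pi x|+|Zx|+|Q_\mu x|+\mu|x|\lesssim|x|_\mu\lesssim|x|,\qquad|\iota\Pi f|_\mu\lesssim\mu|f|.\tag{17}$$

*Existence.* With zero input, the state $\iota\Pi f$ decays as $e^{-\mu t}$, at a cost $\lesssim\mu|f|^2$. A state $x-\iota\Pi q$ is driven to zero at a cost $\lesssim|x|^2$ by projecting the trajectory (3). So $(A_\Pi,B)$ is stabilizable. Since $Q_\mu\succ0$, the stabilizing solution $P\succ0$ exists, and

$$\|P\|\lesssim1,\qquad(\iota\Pi f)^{\mathsf T}P\,\iota\Pi f\lesssim\mu|f|^2.\tag{18}$$

*Part (a).* Fix $x$, and put $p=Px$ and $\sigma=|x|_\mu+(|p|\,|x|_\mu)^{1/2}$. Equation (5) gives

$$|Kx|^2=|x|_\mu^2+2p^{\mathsf T}A_\Pi x,\qquad A_\Pi^{\mathsf T}p=PBKx-PA_\Pi x-Q_\mu x .$$

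By (17), $|Kx|+|A_\Pi^{\mathsf T}p|\lesssim\sigma$. By (18) and Cauchy–Schwarz for $P$,

$$|p^{\mathsf T}\iota\Pi f|\lesssim(\mu\,x^{\mathsf T}Px)^{1/2}|f|\lesssim\sigma|f| .$$

By (3), $A-BK_0$ has a uniformly bounded inverse. So every state $w$ can be written as $Aw'+Bb$ with $|w'|+|b|\lesssim|w|$. Since $A\iota=0$, we may take $w'$ with zero position part. Then $w=A_\Pi w'+Bb+\iota\Pi Zw'$, and therefore $|p^{\mathsf T}w|\lesssim\sigma|w|$. Thus $|p|\lesssim\sigma$, which implies $|p|\lesssim|x|_\mu$. In particular,

$$|A_cx|\lesssim|x|_\mu.\tag{19}$$

*Part (b).* If $(sI-A_c)x=d$ and $\operatorname{Re}s\ge0$, then (5) and part (a) give

$$2\operatorname{Re}s\;x^*Px+|x|_\mu^2+|Kx|^2=2\operatorname{Re}(x^*Pd)\lesssim|x|_\mu|d| .$$

This proves (b). With (17) and (19), it also gives $(|s|+\mu)\|R(s)\|\lesssim1$.

*Part (c).* A Neumann series about the imaginary axis extends both resolvent bounds to the region $\operatorname{Re}s\ge-c(|\operatorname{Im}s|+\mu)$. Integrate $e^{st}Q_\mu^{1/2}R(s)$ along its boundary. This gives $\|Q_\mu^{1/2}T(t)\|\lesssim t^{-1}e^{-c\mu t}$.

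For $t\ge\ell$, the bound on $\|T(t)\|$ follows from $\mu|x|\lesssim|x|_\mu$. For $t\le\ell$, use the contour $\operatorname{Re}s=1/t-c|\operatorname{Im}s|$, which gives

$$\|T(t)\|\lesssim\int_{\mathbb R}\frac{e^{-ct|\omega|}}{1/t+|\omega|}\,d\omega\lesssim1 .$$

*Part (d).* By (c), $\|(I+t^2Q_\mu)^{1/2}T(t)\|\lesssim e^{-c\mu t}$. By (2),

$$\operatorname{Tr}(I+t^2Q_\mu)^{-1}\lesssim\frac{n}{1+t^2}+\sum_{j=0}^{N-1}\frac1{1+t^2\sin^2(\pi j/N)}\lesssim1+\frac Nt .$$

Hence $\|T(t)\|_F^2\lesssim(1+N/t)e^{-c\mu t}$. If $N\ge\ell$, then $1\le(N/t)\,\mu t$, and the factor $\mu t$ is absorbed by decreasing $c$. ∎

## Appendix B: Proof of Lemma 2

The map $\delta$ satisfies the product rule and annihilates all block-diagonal matrices. Thus

$$\delta^jA_\Pi=-\iota(\delta^j\Pi)Z\quad(j=1,2),\qquad\|\delta G\|\lesssim\vartheta,\qquad\|\delta^2Q_\mu\|\lesssim\vartheta^2 .$$

The entries of $\Pi$ vanish beyond distance $4\ell$ from the diagonal. They are $O(\ell^{-1})$, and those of $D\Pi$ are $O(\ell^{-2})$. The entries of $\delta^j\Pi$ are $(\chi_k-\chi_l)^j\Pi_{kl}$. The Schur test therefore gives

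$$|\iota(\delta^j\Pi)f|_\mu\lesssim\vartheta^j\ell^{\,j-1}|f|\qquad(j=1,2).\tag{20}$$

Moreover, $\operatorname{rank}\delta^j\Pi\le3N/\ell$. By Lemma 1(b) at $s=0$, the matrices $GA_c^{-1}$ and $ZA_c^{-1}$ are uniformly bounded.

We use one identity twice. The Lyapunov equation

$$A_c^{\mathsf T}X+XA_c+M_1A_c+A_c^{\mathsf T}M_2=0$$

has the unique solution

$$X=-M_2+\int_0^\infty T(t)^{\mathsf T}(M_1-M_2)A_cT(t)\,dt.\tag{21}$$

Put $\Lambda(t)=\big(1+\max\{0,\log(\ell/t)\}\big)e^{-c\mu t}$. By (19) and Lemma 1(c),

$$\|T(\tau)\|+\int_\tau^\infty\|A_cT(t)\|\,dt\lesssim\Lambda(\tau).$$

So (21) implies

$$\|XT(\tau)\|\lesssim(\|M_1\|+\|M_2\|)\,\Lambda(\tau),\tag{22}$$

and the same bound holds with Frobenius norms on both sides.

*Part (a).* Applying $\delta$ to (5) gives

$$A_c^{\mathsf T}\delta P+\delta P\,A_c+Y_1-Y_1^{\mathsf T}=0,\qquad Y_1=\gamma_s^2\,\delta(G^{\mathsf T})\,G-P\iota(\delta\Pi)Z .$$

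By Lemma 1(a) and (20), $Y_1=MA_c$ with $\|M\|\lesssim\vartheta$. Formula (21) then yields

$$|(\delta P)x|\lesssim\vartheta\Big(|x|+\int_0^\infty|T(t)A_cx|\,dt\Big)\lesssim\vartheta\ell\,|x|_\mu .$$

This proves (a). Since $\delta P$ is antisymmetric, (22) also gives

$$\|T(t)^{\mathsf T}\delta P\|=\|(\delta P)T(t)\|\lesssim\vartheta\Lambda(t).\tag{23}$$

*Part (b).* Applying $\delta$ twice to (5) gives

$$A_c^{\mathsf T}\delta^2P+\delta^2P\,A_c+S+Y_2+Y_2^{\mathsf T}=0,$$

where

$$S=\delta^2Q_\mu-2(\delta P)BB^{\mathsf T}(\delta P),\qquad Y_2=-\big(P\iota\,\delta^2\Pi+2(\delta P)\iota\,\delta\Pi\big)Z .$$

Write $\delta^2P=X_1+X_2$, where $X_1$ solves the equation with source $S$ and $X_2$ solves it with source $Y_2+Y_2^{\mathsf T}$.

We have $X_1=\int_0^\infty T(t)^{\mathsf T}S\,T(t)\,dt$. By (23) and Lemma 1(d),

$$\|X_1\|_F\le\int_0^\infty\|T(t)^{\mathsf T}S\,T(t/2)\|\,\|T(t/2)\|_F\,dt\lesssim\vartheta^2\int_0^\infty\Lambda(t/2)^2\sqrt{N/t}\;dt\lesssim\vartheta^2\sqrt{N\ell}.$$

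By Lemma 1(a), part (a) and (20), $Y_2=M'A_c$ with $\|M'\|\lesssim\vartheta^2\ell$ and $\operatorname{rank}M'\lesssim N/\ell$. Thus $\|M'\|_F\lesssim\vartheta^2\sqrt{N\ell}$. Using Lemma 1(c) for $X_1$ and the Frobenius form of (22) for $X_2$, we obtain

$$\|(\delta^2P)T(\tau)\|_F\lesssim\vartheta^2\sqrt{N\ell}\;\Lambda(\tau).$$

Since $\int_0^\infty\Lambda^2\,d\tau\lesssim\ell$, part (b) follows. ∎
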